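# On primal-dual interior-point methods controlled only by ratio tests: convergence in semidefinite programming and conditions for polynomial complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the primal-dual interior-point method that steps a fraction of the way to the boundary and uses no neighborhood or merit function. We assume strictly feasible iterates, the Nesterov-Todd direction, a common primal and dual step-length, and centering parameters bounded away from 0 and 1.

For semidefinite programs of order $n$, every fixed fraction below 1 makes the duality gap converge Q-linearly to zero. From a starting point of given centrality, a suitable fraction of order $1/\ln n$ reduces the gap by a factor $\epsilon$ in $O(n\sqrt{\ln n}\,\ln(1/\epsilon))$ iterations. Every fixed fraction gives a polynomial bound, of degree depending on the parameters, if short steps may enlarge the variables by at most a constant factor. For linear programs, a suitable fraction of order $1/\sqrt{\ln n}$ gives the bound $O(n\ln(1/\epsilon))$. We apply the results to the computation of the analytic center of the solution set.

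## 1 Introduction

Implementations of primal-dual interior-point methods usually choose the step-length by a ratio test. They find the step to the boundary of the cone and take a fraction of it. This has been the practice since the first codes [9] based on the algorithm of Kojima, Mizuno, and Yoshise [7]. Most convergence proofs, however, require the iterates to remain in a neighborhood of the central path or to decrease a potential function.

The work of González-Lima, Tapia, and Potra [4] illustrates the difficulty. Their Long-Step Shrinking-Neighborhood (LSSN) algorithm computes the analytic center of the solution set of a linear program. They prove that a subsequence of its iterates converges to that point, assuming that

$$\min_i x_i^kz_i^k\ \ge\ \gamma\,(x^k)^Tz^k/n\quad\text{for all }k\text{ and some }\gamma>0.$$

The same centrality assumption is made by Zhang, Tapia, and Dennis [16]. To obtain a polynomial bound, the authors of [4] enforce it with a different line search, and they report that the resulting algorithm seems to need more iterations. This raises the question of how much centrality the ratio test provides by itself.

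The closest earlier work is that of Kojima, Megiddo, and Mizuno [6] on linear programming. Their rules depend only on the steps to the boundary, and one of them yields an $O(nL)$ bound. When the step to the boundary is short, however, they take a step proportional to its square, so the fraction becomes as small as the step itself.

For semidefinite programming, long-step analyses use a potential function, a proximity measure, or a wide neighborhood. See Nesterov and Todd [12], Monteiro and Zhang [11], and, recently, Yamashita and Yang [14]. For some other search directions, long steps without such safeguards are known to fail (Mascarenhas [8], Cartis [2]).

In this work we consider the feasible method for semidefinite programming with the Nesterov-Todd direction and a common primal and dual step-length. The centering parameters are bounded away from 0 and 1. We prove the following results, where the complexity bounds treat the centrality of the starting point as a constant.

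1. For every fixed fraction $\tau<1$, the matrix form of the centrality assumption holds automatically. The gap converges Q-linearly to zero, and all limit points lie in the relative interior of the solution set (Theorem 4.1).
2. With $\tau=1/(16(1+\ln n))$ and no safeguard, the method needs $O(n\sqrt{\ln n}\,\ln(1/\epsilon))$ iterations (Theorem 5.1).
3. With any fixed $\tau<1$, the method is polynomial if a second ratio test limits the growth of the variables on short steps. The degree depends on $\tau$ and on the growth limit (Theorem 5.2).
4. For linear programs, the bound is $O(n\ln(1/\epsilon))$ when $\tau=1/(2\sqrt{\log_2 2n})$. The same bound holds for any fixed fraction that is reduced logarithmically on short steps (Theorem 5.3).

The last bound equals the classical one for the same direction with an enforced wide neighborhood [10, 11].

The proofs rest on one observation. The second-order term of a step has trace zero, so it only moves complementarity from some eigenvalues of $XZ$ to others. We therefore bound the sums of the $j$ smallest eigenvalues for all $j$ simultaneously. During a short step, such a sum gains more from centering than it loses to the other eigenvalues. For long steps we use a separate estimate, which compares the $i$-th new eigenvalue with the $2i$-th old one.

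Section 2 fixes the notation, and Section 3 describes the algorithm. Section 4 proves convergence, and Section 5 proves the complexity bounds. Section 6 removes the centrality assumption from the analysis of the LSSN algorithm and shows that its entire iteration sequence converges. Section 7 contains concluding remarks.

## 2 Preliminaries and Notation

We consider the semidefinite program

$$\text{minimize } C\bullet X\quad\text{subject to}\quad \mathcal A(X)=b,\quad X\succeq0,\tag{1}$$

over symmetric matrices of order $n\ge2$, where $C\bullet X=\operatorname{tr}(CX)$. The dual constraints are $\mathcal A^*(y)+Z=C$, $Z\succeq0$. A feasible triple $(X,y,Z)$ is strictly feasible if $X\succ0$ and $Z\succ0$. We assume:

(A1) A strictly feasible triple exists.

(A2) The linear map $\mathcal A$ is onto.

Linear programming is the case in which the data and the iterates are diagonal. We then write $x$ and $z$ for the diagonals, $e$ for the vector of ones, and $\circ$ for the componentwise product.

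For a strictly feasible triple let $\mu=X\bullet Z/n$, and let $q_1\le\dots\le q_n$ be the eigenvalues of $XZ/\mu$. We put $q_i=+\infty$ for $i>n$ and define

$$S_j=\sum_{i\le j}q_i,\qquad H=\sum_{i\le n}\frac1{q_i}.\tag{2}$$

Then $S_n=n$, $q_j\ge S_j/j$, and $n\le H\le n/q_1$. The centrality assumption says that $q_1$ stays bounded away from zero. We write $\gamma_0$ for the value of $q_1$ at the starting point.

We use two standard facts (see Fan [3] and Bhatia [1]).

- (F1) If $N$ is symmetric and $u_1,\dots,u_j$ are orthonormal, then $\sum_i u_i^TNu_i$ is at least the sum of the $j$ smallest eigenvalues of $N$.
- (F2) The ordered eigenvalues of a symmetric matrix are monotone with respect to $\preceq$. Hence, for $X,Z\succ0$, the ordered eigenvalues of $XZ$ are monotone in each factor, since $XZ$ is similar to both $Z^{1/2}XZ^{1/2}$ and $X^{1/2}ZX^{1/2}$.

## 3 Algorithm

Let $W\succ0$ satisfy $WZW=X$. The Nesterov-Todd direction [12, 13] with centering parameter $\sigma$ is the unique solution of

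$$\mathcal A(\Delta X)=0,\qquad \mathcal A^*(\Delta y)+\Delta Z=0,\qquad \Delta X+W\Delta ZW=\sigma\mu Z^{-1}-X.\tag{3}$$

For linear programs it is the Kojima-Mizuno-Yoshise direction.

**Algorithm 3.1 (Ratio-Test Algorithm).** *Take a strictly feasible point $(X^0,y^0,Z^0)$ and $\sigma_{\min}\in(0,1)$. For $k=0,1,\dots$:*

1. *Choose $\sigma_k\in[\sigma_{\min},1]$ and solve (3).*
2. *Compute $\hat\alpha_k=\sup\{\theta:\ X^k+\theta\Delta X\succeq0,\ Z^k+\theta\Delta Z\succeq0\}\in(0,\infty]$.*
3. *Choose $\tau_k\in(0,1)$ and set $\alpha_k=\min(1,\tau_k\hat\alpha_k)$.*
4. *Set $(X^{k+1},y^{k+1},Z^{k+1})=(X^k,y^k,Z^k)+\alpha_k(\Delta X,\Delta y,\Delta Z)$.*

Our centrality estimates remain valid if the steps are shortened arbitrarily. For $\tau\in(0,1)$, we call a sequence *$\tau$-admissible* if it is generated by steps 1, 2 and 4 with any step-lengths $0<\alpha_k\le\min(1,\tau\hat\alpha_k)$.

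When we study a single iteration we omit $k$ and mark quantities at the new point by $+$. The usual scaling is

$$V=\mu^{-1/2}W^{-1/2}XW^{-1/2}=\mu^{-1/2}W^{1/2}ZW^{1/2}.$$

Let $D_X$ and $D_Z$ be $\Delta X$ and $\Delta Z$ scaled in the same way as $X$ and $Z$. The eigenvalues of $V$ are $v_i=\sqrt{q_i}$, and (3) gives

$$D_X+D_Z=\sigma V^{-1}-V,\qquad D_X\bullet D_Z=0.\tag{4}$$

The scaled matrices after a step $\theta$ are

$$\bar X(\theta)=V+\theta D_X=M+K,\qquad \bar Z(\theta)=V+\theta D_Z=M-K,$$

where

$$M=\Big(1-\frac\theta2\Big)V+\frac{\theta\sigma}2V^{-1},\qquad K=\frac\theta2(D_X-D_Z).\tag{5}$$

The matrix $M$ has eigenvalues $m_i=(1-\theta/2)v_i+\theta\sigma/(2v_i)$, which need not be in increasing order. By (4),

$$m_i^2=(1-\theta)q_i+\theta\sigma+g_i,\qquad \operatorname{tr}K^2=\sum_i g_i,\tag{6}$$

where

$$g_i=\frac{\theta^2(\sigma-q_i)^2}{4q_i}\le\frac{(\theta\sigma)^2}{4q_i}+\frac{\theta^2q_i}4.\tag{7}$$

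Let $p_1(\theta)\le\dots\le p_n(\theta)$ be the eigenvalues of $\bar X(\theta)\bar Z(\theta)$. With $\nu=1-\alpha+\alpha\sigma\le1$, we have

$$\mu^+=\nu\mu,\qquad q_i^+=p_i(\alpha)/\nu\ge p_i(\alpha).\tag{8}$$

Hence, if $\sigma_k\le\sigma_{\max}<1$ and $\alpha_k\ge\bar\alpha$ for all $k$, the gap is reduced by a factor $\epsilon$ within

$$\left\lceil\frac{\ln(1/\epsilon)}{(1-\sigma_{\max})\bar\alpha}\right\rceil\tag{9}$$

iterations. The following lemma turns centrality estimates into lower bounds on the step.

**Lemma 3.1.** *Let $\chi=\sqrt{2H/q_1}$. Both $D_X$ and $D_Z$ lie between $-\chi V$ and $\chi V$. In particular, $\hat\alpha\ge1/\chi\ge q_1/\sqrt{2n}$.*

*Proof.* By (4), $\|D_X\|_F^2+\|D_Z\|_F^2=\|\sigma V^{-1}-V\|_F^2\le H+n\le2H$. Also $V\succeq\sqrt{q_1}\,I$. ∎

## 4 Convergence Properties

In this section we show that every $\tau$-admissible sequence satisfies the centrality assumption. The first lemma handles short steps. As in [11], we compare a matrix product with its symmetric part, but we keep track of partial sums of eigenvalues.

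**Lemma 4.1.** *Let $0\le\theta\le1$ and $\theta<\hat\alpha$. Let $J$ index $j$ smallest numbers among $m_1,\dots,m_n$.*

*(i) We have*
$$\sum_{i\le j}p_i(\theta)\ge(1-\theta)S_j+\theta\sigma j-\sum_{i\notin J}g_i.$$

*(ii) Let $\theta=\alpha$. If $S_j\ge s$, $s\le j/2$, and $\sum_{i\notin J}g_i\le\alpha\sigma j/2$, then $S_j^+\ge s$.*

*(iii) If $j\le r\le n$ and $\theta\sigma\le\sqrt{q_1q_{r+1}}$, then $J$ can be chosen inside $\{1,\dots,r\}$.*

*Proof.* The matrix $\bar X\bar Z$ has real eigenvalues. Its Schur form therefore provides orthonormal vectors $u_1,\dots,u_j$ with $u_i^T\bar X\bar Zu_i=p_i(\theta)$. The symmetric part of $(M+K)(M-K)$ is $M^2-K^2$. By (F1) and (6),

$$\sum_{i\le j}p_i(\theta)\ge\sum_{i\in J}m_i^2-\operatorname{tr}K^2=\sum_{i\in J}\big((1-\theta)q_i+\theta\sigma\big)-\sum_{i\notin J}g_i .$$

This proves (i).

Under the hypotheses of (ii), part (i) and (8) give $\nu S_j^+\ge(1-\alpha)s+\alpha\sigma j/2\ge\nu s$.

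For (iii), let $h\le r<i\le n$. Then $v_hv_i\ge\theta\sigma$, so

$$m_i-m_h=(v_i-v_h)\Big(1-\frac\theta2-\frac{\theta\sigma}{2v_hv_i}\Big)\ge0.\qquad∎$$

The next lemma shows that a step loses at most a constant factor against any shorter step.

**Lemma 4.2.** *If $0\le\theta\le\alpha\le\tau\hat\alpha$, then*
$$\bar X(\alpha)\succeq(1-\tau)\bar X(\theta),\qquad\bar Z(\alpha)\succeq(1-\tau)\bar Z(\theta).$$
*Consequently, $p_i(\alpha)\ge(1-\tau)^2p_i(\theta)$ for all $i$.*

*Proof.* Let $\theta'=(\alpha-(1-\tau)\theta)/\tau$, which lies in $[0,\hat\alpha]$. Then $\bar X(\alpha)-(1-\tau)\bar X(\theta)=\tau\bar X(\theta')\succeq0$, and the same holds for $\bar Z$. The last statement follows from (F2). ∎

The third lemma handles long steps. Its constant does not depend on $n$.

**Lemma 4.3.** *If $0<\alpha\le\min(1,\tau\hat\alpha)$, then*
$$q_i^+\ge\frac{(1-\tau)^4}{6}\min(\alpha\sigma,\ q_{2i}),\qquad i=1,\dots,n.$$

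*Proof.* Put $\delta=1-\tau$, $a=\min(\alpha\sigma,q_{2i})$, and $\theta=a/\sigma\le\alpha$. With $M$ and $K$ evaluated at $\theta$, define

$$U=M^{-1/2}KM^{-1/2},\qquad\Gamma=I-\delta VM^{-1}\preceq I.$$

Lemma 4.2, applied to the steps $0$ and $\theta$, gives $M\pm K\succeq\delta V$. Since $M$ and $V$ commute,

$$I\pm U\succeq\delta VM^{-1},\qquad\text{that is,}\qquad-\Gamma\preceq U\preceq\Gamma.\tag{10}$$

For all vectors $\xi$ and $\zeta$, (10) implies

$$4\xi^TU\zeta=(\xi+\zeta)^TU(\xi+\zeta)-(\xi-\zeta)^TU(\xi-\zeta)\le2\xi^T\Gamma\xi+2\zeta^T\Gamma\zeta.$$

Taking $\xi=U\zeta$ and using $\Gamma\preceq I$, we obtain $U^2\preceq\Gamma$.

For $2i\le h\le n$ we have $m_h/v_h\le1+a/(2q_h)\le3/2$. The corresponding eigenvalue of $\Gamma$ is at most $1-2\delta/3\le(1-\delta/3)^2$. By (F2), at most $2i-1$ eigenvalues of $U$ exceed $1-\delta/3$ in modulus.

One of the two signs occurs at most $i-1$ times among these eigenvalues. Interchanging $\bar X$ and $\bar Z$ replaces $U$ by $-U$ and does not change $p_i(\theta)$. We may therefore assume that the $i$-th smallest eigenvalue of $I+U$ is at least $\delta/3$.

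The matrix $\bar X\bar Z$ is similar to $(I+U)\cdot M(I-U)M$. By (10) and (5),

$$M(I-U)M\succeq\delta MV\succeq\frac{\delta a}{2}I.$$

Thus (F2) gives $p_i(\theta)\ge\delta^2a/6$. Lemma 4.2 and (8) complete the proof. ∎

We can now prove the convergence theorem.

**Theorem 4.1.** *Let $\tau\in(0,1)$ and $\kappa=(1-\tau)^4\sigma_{\min}^2/(6n^2)$. Every point of a $\tau$-admissible sequence satisfies*
$$q_1\ge\gamma:=\tfrac12\gamma_0\,\kappa^{2^n-2}.$$

*Suppose, in addition, that the sequence is generated by Algorithm 3.1 with*

*(c1) $0<\tau_{\min}\le\tau_k\le\tau$ for all $k$,*

*(c2) $\sigma_k\le\sigma_{\max}<1$ for all $k$.*

*Then the gap converges Q-linearly to zero. The sequence is bounded, and all its limit points lie in the relative interior of the solution set.*

*Proof.* Let $s_j=\frac12\gamma_0\kappa^{2^n-2^j}$. These numbers increase with $j$, are at most $1/2$, and satisfy

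$$s_j=\kappa\sqrt{s_1s_{j+1}}\qquad(j<n).$$

We show by induction on the iteration that $S_j\ge s_j$ for all $j$. This holds at the starting point, and it always holds for $j=n$.

Assume it holds at the current point. Fix $j<n$ and put $t=\sqrt{s_1s_{j+1}}/n$. Since $q_1\ge s_1$ and $q_{j+1}\ge s_{j+1}/n$,

$$t\le\min\big(1,\ q_{j+1},\ \sqrt{q_1q_{j+1}}\big).$$

Suppose first that $\alpha\le\sigma_{\min}t/n$. By Lemma 4.1(iii) we may take $J=\{1,\dots,j\}$, and (7) gives

$$\sum_{i>j}g_i\le\frac{\alpha^2}4\Big(\frac nt+n\Big)\le\frac{\alpha^2n}{2t}\le\frac{\alpha\sigma}2.$$

Thus $S_j^+\ge s_j$ by Lemma 4.1(ii).

Suppose instead that $\alpha>\sigma_{\min}t/n$. Since $q_{2j}\ge q_{j+1}\ge t$, Lemma 4.3 gives

$$S_j^+\ge q_j^+\ge\frac{(1-\tau)^4}{6}\cdot\frac{\sigma_{\min}^2t}{n}=s_j.$$

This completes the induction, and $s_1=\gamma$.

Under (c1), Lemma 3.1 gives $\alpha_k\ge\tau_{\min}\gamma/\sqrt{2n}$. Q-linear convergence follows from (8) and (c2).

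Feasibility gives $(X^k-X^0)\bullet(Z^k-Z^0)=0$, so $X^k\bullet Z^0+X^0\bullet Z^k\le2X^0\bullet Z^0$. Together with (A2), this shows that the sequence is bounded. Its limit points are solutions because the gap tends to zero.

For the last statement we use the argument of Güler and Ye [5]. For any solution $(X^*,y^*,Z^*)$ and any iterate, orthogonality gives $X^*\bullet Z+X\bullet Z^*=n\mu$. Since $Z\succeq\gamma\mu X^{-1}$, we obtain $X^*\bullet X^{-1}\le n/\gamma$. Hence $X\succeq(\gamma/n)X^*$, and likewise $Z\succeq(\gamma/n)Z^*$.

These inequalities pass to the limit. The segment from any solution to a limit point can therefore be extended beyond that point within the solution set. ∎

## 5 Complexity Bounds

The constant in Theorem 4.1 is too small to give a useful iteration count. In this section we obtain polynomial bounds by proving invariants of the form $S_j\ge j\ell_j$ for suitable numbers $\ell_j$. Such an invariant implies $q_j\ge\ell_j$.

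The constants in the $O(\cdot)$ notation may depend on $\gamma_0$, $\sigma_{\min}$, $\sigma_{\max}$, and any fixed parameters of the step rule. They do not otherwise depend on the data or on $n$.

We begin with the effect of a short step when $H=O(n)$.

**Lemma 5.1.** *Let $0<\gamma_1\le\sigma_{\min}^2/4$ and $H\le3n/\gamma_1$. Put $a_j=\gamma_1j/(2n)$. If $\theta\sigma\le a_j$, then $\sum_i g_i\le\theta\sigma j/2$.*

*Proof.* With $a=\theta\sigma$, inequality (7) gives
$$\sum_ig_i\le\frac{a^2}4\Big(H+\frac n{\sigma^2}\Big)\le\frac{a^2n}{\gamma_1}\le\frac{aj}2.\qquad∎$$

**Theorem 5.1.** *Let $\tau=1/(16(1+\ln n))$ and $\gamma_1=\min(\gamma_0,\sigma_{\min}^2/4)$. Every point of a $\tau$-admissible sequence satisfies $H\le3n/\gamma_1$. Under (c2), Algorithm 3.1 with $\tau_k=\tau$ reduces the gap by a factor $\epsilon$ within*
$$\left\lceil\frac{56\,n\sqrt{1+\ln n}}{(1-\sigma_{\max})\gamma_1}\,\ln\frac1\epsilon\right\rceil$$
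*iterations.*

*Proof.* Let $\ell_j=\gamma_1\min\big(1,\ j/(32\tau n)\big)$. The inequalities $S_j\ge j\ell_j$ hold at the starting point. If they hold at the current point, then

$$H\le\sum_j\frac1{\ell_j}\le\frac{n+32\tau n(1+\ln n)}{\gamma_1}=\frac{3n}{\gamma_1}.$$

Fix $j$. If $\alpha\sigma\le a_j$, then $S_j^+\ge j\ell_j$ by Lemmas 5.1 and 4.1(ii).

Otherwise let $\theta=a_j/\sigma<\alpha$. We have $\theta\ell_j\le a_j/4$ and $a_j\ge16\tau\ell_j$. Lemmas 4.1(i) and 5.1 give

$$\sum_{i\le j}p_i(\theta)\ge(1-\theta)j\ell_j+\frac{ja_j}2\ge j\Big(\ell_j+\frac{a_j}4\Big)\ge(1+4\tau)j\ell_j.$$

By Lemma 4.2 and (8), $S_j^+\ge(1-\tau)^2(1+4\tau)j\ell_j\ge j\ell_j$, because $\tau\le1/4$. This completes the induction.

Since $32\tau n\ge1$, we have $q_1\ge\gamma_1/(32\tau n)$. Lemma 3.1 now gives

$$\tau\hat\alpha\ge\frac{\gamma_1\sqrt\tau}{\sqrt{192}\,n}\ge\frac{\gamma_1}{56\,n\sqrt{1+\ln n}},$$

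and the bound follows from (9). ∎

We next allow the fraction to be arbitrarily close to 1. By (7), a very small eigenvalue $q_i$ can absorb a large amount $g_i$ from the others in one step. To do so it must grow by a large factor, and a second ratio test prevents this.

**Algorithm 5.1 (Ratio-Test Algorithm with a Growth Limit).** *Fix $\tau\in(0,1)$, $\alpha_*\in(0,1]$, and $R\ge2$. Replace step 3 of Algorithm 3.1 by the following.*

*3′. Set $\alpha_k=\min(1,\tau\hat\alpha_k)$. If $\alpha_k<\alpha_*$, replace $\alpha_k$ by the largest $\theta\le\alpha_k$ such that*
$$X^k+\theta\Delta X\preceq RX^k,\qquad Z^k+\theta\Delta Z\preceq RZ^k.$$

**Theorem 5.2.** *Let*
$$\Lambda=\frac{24}{(1-\tau)^4},\qquad d=2+5R\ln(2R\Lambda),\qquad\gamma_1=\min\Big(\gamma_0,\frac{\alpha_*\sigma_{\min}^2}{\Lambda}\Big).$$
*Every iterate of Algorithm 5.1 satisfies $q_1\ge\gamma_1n^{-d}$. Under (c2), the gap is reduced by a factor $\epsilon$ in $O(n^{d+1/2}\ln(1/\epsilon))$ iterations.*

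*Proof.* Since $\ln(1+1/(4R))\ge1/(5R)$, the choice of $d$ gives

$$\Big(1+\frac1{4R}\Big)^{d-2}\ge2R\Lambda.\tag{11}$$

Let $\ell_i=\gamma_1(i/n)^d$ for all $i\ge1$. The inequalities $S_j\ge j\ell_j$, $j\le n$, hold at the starting point. Assume they hold at the current point, so that $q_i\ge\ell_i$ for all $i$. Fix $j$ and put $a=\alpha\sigma$.

*Case 1: $a\ge\Lambda\ell_j$.* For $3j/4\le i\le j$, inequality (11) gives $q_{2i}\ge(3/2)^d\ell_j\ge\Lambda\ell_j$. By Lemma 4.3, $q_i^+\ge4\ell_j$. There are more than $j/4$ such indices, so $S_j^+\ge j\ell_j$.

*Case 2: $a<\Lambda\ell_j$.* Then

$$\alpha<\frac{\Lambda\gamma_1j}{\sigma_{\min}n}\le\frac{\alpha_*\sigma_{\min}j}{n}.\tag{12}$$

In particular $\alpha<\alpha_*$, so the growth limit holds. Hence $M\preceq RV$, which by (5) implies $a\le2Rq_1$.

Let $r=\min\big(n,\lfloor j(1+1/(4R))\rfloor\big)$. For $i>r$, inequality (11) gives

$$q_i\ge2R\Lambda\ell_j(i/j)^2\ge2Ra\,(i/j)^2.$$

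Thus $q_1q_{r+1}\ge a^2$, and by Lemma 4.1(iii) we may take $J\subseteq\{1,\dots,r\}$. At most $j/(4R)$ indices of $\{1,\dots,r\}$ lie outside $J$, and each has $a^2/(4q_i)\le Ra/2$. From (7) and (12),

$$\sum_{i\notin J}g_i\le\frac j{4R}\cdot\frac{Ra}2+\sum_{i>j}\frac{aj^2}{8Ri^2}+\frac{\alpha^2n}4\le\frac{aj}8+\frac{aj}8+\frac{aj}4=\frac{aj}{2}.$$

Lemma 4.1(ii) gives $S_j^+\ge j\ell_j$, which completes the induction.

By Lemma 3.1, a step of length $\tau q_1/\sqrt{2n}$ passes both ratio tests. Hence $\alpha_k\ge\tau\gamma_1n^{-d-1/2}/\sqrt2$, and (9) applies. ∎

For linear programs, the loss of order $\tau$ in Lemma 4.2 can be replaced by a loss of order $\tau^2$. Estimates of this kind underlie the rules of [6].

**Lemma 5.2.** *Consider a linear program and a step $0<\alpha\le\min(1,\tau\hat\alpha)$. Let $\varphi=\alpha/\hat\alpha$ be the fraction actually taken, and put $\delta=1-\tau$ and $B=2/(\delta\sigma_{\min})$. Suppose that $S_j\ge j\ell$, where $0<\ell\le\sigma_{\min}/2$. Then $S_j^+\ge j\ell$ provided that*
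$$2\varphi^2\ell\le\delta\alpha\sigma.\tag{13}$$
*Condition (13) holds, in particular, if $B\varphi\ell\le\hat\alpha$.*

*Proof.* Consider a coordinate with $q=x_iz_i/\mu$. Put $u=\alpha\Delta x_i/x_i$ and $w=\alpha\Delta z_i/z_i$. Then $u+w=\alpha(\sigma/q-1)$ and $(u+\varphi)(w+\varphi)\ge0$. Therefore

$$q(1+u)(1+w)\ge(1-\varphi)\big((1+\varphi-\alpha)q+\alpha\sigma\big).$$

Summing over any $j$ coordinates and using (8), we obtain

$$S_j^+/j\ge(1-\varphi^2)\ell+(1-\varphi)\alpha(\sigma-\ell)\ge\ell-\varphi^2\ell+\delta\alpha\sigma/2.$$

This proves the first statement. The second follows from $\alpha=\varphi\hat\alpha$ when $\hat\alpha$ is finite, and from $\varphi=0$ otherwise. ∎

We call $\omega:(0,\infty]\to(0,\tau]$, with $\tau<1$, a *fraction rule* if both $\omega(s)$ and $s/\omega(s)$ are nondecreasing. Such a function is continuous on $(0,\infty)$.

**Theorem 5.3.** *Consider a linear program and a fraction rule $\omega$ of one of the following types:*

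*(a) $\omega$ is a constant between $1/(2\sqrt n)$ and $1/(2\sqrt{\log_22n})$.*

*(b) $\omega$ is independent of $n$ and $\int_0^1\omega(s)^2\,ds/s<\infty$.*

*If $0<\alpha_k\le\min(1,\omega(\hat\alpha_k)\hat\alpha_k)$ for all $k$, then $H=O(n)$ and $\omega(\hat\alpha_k)\hat\alpha_k=\Omega(1/n)$ in every iteration. In particular, under (c2), Algorithm 3.1 with $\tau_k=\omega(\hat\alpha_k)$ reduces the gap by a factor $\epsilon$ in $O(n\ln(1/\epsilon))$ iterations.*

*Proof.* Let $\delta$ and $B$ be as in Lemma 5.2, with $\tau=\omega$ in case (a). We choose $\gamma_1\le\min(\gamma_0,\sigma_{\min}^2/4)$ so that the numbers $\omega_r=\omega(B\gamma_12^{-r})$ satisfy

$$\sum_{r\ge0:\ 2^r<4n\tau^2/\delta}\omega_r^2\le\frac\delta2.\tag{14}$$

In case (a) every choice works, and we take the largest. Indeed, $\delta\ge1/2$ and $4\tau^2/\delta\le1$, so the sum has at most $\log_22n$ terms and is at most $1/4$.

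In case (b) the sum is at most $(\ln2)^{-1}\int_0^{2B\gamma_1}\omega(s)^2\,ds/s$. Thus (14) holds for a small $\gamma_1$ independent of $n$.

We first bound $H$. Let $r_j$ be the least $r\ge0$ with $2^{-r}\omega_r^2\le\delta j/(4n)$, and put $\ell_j=\gamma_12^{-r_j}$. The number of indices $j$ with $r_j>r$ is at most $4n2^{-r}\omega_r^2/\delta$, and it is zero unless $2^r<4n\tau^2/\delta$. By (14),

$$\sum_j\frac1{\ell_j}=\frac1{\gamma_1}\sum_j\Big(1+\sum_{r<r_j}2^r\Big)\le\frac{3n}{\gamma_1}.$$

The inequalities $S_j\ge j\ell_j$ hold at the starting point. Assume they hold at the current point, so that $H\le3n/\gamma_1$. For each $j$, one of the following cases gives $S_j^+\ge j\ell_j$.

- If $\alpha\sigma\le a_j$, apply Lemmas 5.1 and 4.1(ii).
- If $\hat\alpha\ge B\ell_j$, apply Lemma 5.2, using its last statement.
- Otherwise $\varphi\le\omega(\hat\alpha)\le\omega_{r_j}$. Then $2\varphi^2\ell_j\le\delta a_j<\delta\alpha\sigma$, and Lemma 5.2 again applies.

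Thus $H\le3n/\gamma_1$ in every iteration.

We now bound the step. Put $s_0=\gamma_1/\sqrt{6n}$. Let $s_*$ be the largest $s\le s_0$ with $s\,\omega(s)\le\gamma_1/(6Bn)$, and let $\ell_*=6ns_*^2/\gamma_1$. Then $\ell_*\le\gamma_1$ and $B\ell_*\le s_*/\omega(s_*)$.

If $q_1\ge\ell_*$, Lemma 3.1 gives $\hat\alpha\ge s_*$. Hence $B\varphi\ell_*\le B\omega(\hat\alpha)\ell_*\le\hat\alpha$, and Lemma 5.2 with $j=1$ gives $q_1^+\ge\ell_*$. By induction, $\hat\alpha_k\ge s_*$ for all $k$, and so

$$\omega(\hat\alpha_k)\hat\alpha_k\ge\min\Big(\frac{\gamma_1}{6Bn},\ s_0\,\omega(s_0)\Big).$$

In case (a), $s_0\omega(s_0)\ge\gamma_1/(5n)$. In case (b), $s_0\omega(s_0)\ge\omega(1)s_0^2=\omega(1)\gamma_1^2/(6n)$. The iteration bound follows from (9). ∎

For any $\tau<1$ and $\alpha_*>0$, an example of type (b) is

$$\omega(s)=\frac{\tau}{1+\max(0,\ \ln(\alpha_*/s))}.$$

This rule takes the fixed fraction $\tau$ whenever $\hat\alpha\ge\alpha_*$. On shorter steps its fraction decreases only logarithmically, whereas the fraction in [6] decreases linearly.

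## 6 Computing the Analytic Center

We now return to the LSSN algorithm for linear programming [4, Algorithm 3.1]. It has parameters $\sigma^0\in(0,1)$, $\eta\in(0,1/2)$, and $0<l<u<1$. It proceeds in passes with nonincreasing tolerances $\beta>0$, the first of which is $\beta^0$.

A pass fixes the target $t=\sigma^0\mu$ and monitors the residual $\rho=\|x\circ z/t-e\|_2$. While $\rho>\beta$, it takes *inner steps* with $\sigma=t/\mu$. The trial length $\min(1,\tau_k\hat\alpha_k)$ of an inner step is multiplied by factors in $[l,u]$ until

$$(\rho^+)^2\le(1-2\eta\alpha)\rho^2.\tag{15}$$

When $\rho\le\beta$, the algorithm takes one step with $\sigma=\sigma^0$ and no line search, and the next pass begins.

An inner step gives $\mu^+=(1-\alpha)\mu+\alpha t$. Hence $\sigma\in[\sigma^0,1]$ in every iteration, and our results apply with $\sigma_{\min}=\sigma^0$.

Let $\pi=\|x\circ z/\mu-e\|_2$. Since $\mu e$ is the projection of $x\circ z$ onto the span of $e$, and $t\le\mu$, we have $\pi\le\rho$. We use the following result of Zhang and Tapia [15], stated as Lemma 3.1 in [4]:

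*A strictly feasible sequence with $\mu\to0$ and $\pi\to0$ converges to the analytic center of the solution set.*

The analytic center $(x^*,y^*,z^*)$ is a strictly complementary solution.

**Lemma 6.1.** *Condition (15) holds for every feasible step $\alpha\le(1-2\eta)/H$. If $\rho\le1/2$, then $\hat\alpha\ge1$ and (15) holds for every $\alpha\le1-2\eta$.*

*Proof.* Let $E=\sum_i(\sigma-q_i)^2/q_i$. By (4), $\|D_X\circ D_Z\|_2\le E/2$, and therefore

$$\rho^+\le(1-\alpha)\rho+\frac{\alpha^2E}{2\sigma}.$$

By the Cauchy-Schwarz inequality,

$$\frac E\sigma=\sum_i\Big|\frac{q_i}\sigma-1\Big|\,\Big|\frac\sigma{q_i}-1\Big|\le\rho(H+\sqrt n)\le2\rho H.$$

Thus $\alpha\le(1-2\eta)/H$ gives $\rho^+\le(1-2\eta\alpha)\rho$, which implies (15).

If $\rho\le1/2$, then $q_1\ge\sigma/2$ and $E\le2\sigma\rho^2$. Hence $\rho^+\le(1-\alpha+\alpha^2)\rho$, and (15) holds for $\alpha\le1-2\eta$. As in Lemma 3.1, $\hat\alpha\ge\sqrt{q_1/E}\ge1$. ∎

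**Theorem 6.1.** *Let the LSSN algorithm start at a strictly feasible point of a linear program satisfying (A1) and (A2).*

*(i) Suppose that $\tau_k\ge\tau_{\min}>0$ for all $k$, that $\tau_k$ is bounded away from 1 within each pass, and that the tolerances tend to zero. Then every pass is finite, and the entire iteration sequence converges to the analytic center of the solution set.*

*(ii) Suppose that $\tau_k=\omega(\hat\alpha_k)$ for a fraction rule of type (b). Then a pass with tolerance $\beta<1$ takes $O(n\ln n+\ln(1/\beta))$ iterations. If $\sigma^0(1+\beta^0)<1$, then $O(\ln(1/\epsilon))$ passes reduce the gap by a factor $\epsilon$.*

*Proof.* (i) By Theorem 4.1, $q_1$ is bounded away from zero within a pass. By Lemmas 3.1 and 6.1, so are the step-lengths. Condition (15) then makes $\rho$ decrease geometrically, and the pass ends.

A pass ends with $\mu\le(1+\beta)t$, so it multiplies the gap by at most $\sigma^0(1+\beta)$. Since the gap never increases and the tolerances tend to zero, $\mu\to0$.

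We claim that if $\pi\to0$ along a subsequence, then $\pi^+\to0$ along the same subsequence. By the result of Zhang and Tapia, the subsequence converges to $(x^*,y^*,z^*)$. Indexing by coordinates, put

$$\xi_i=v_i\,\frac{x_i-x_i^*}{x_i},\qquad\zeta_i=v_i\,\frac{z_i-z_i^*}{z_i}.$$

Since $v\to e$, strict complementarity gives $\xi+\zeta\to e$ and $\xi\circ\zeta\to0$, with $\xi$ and $\zeta$ bounded.

The vectors $D_X-(\sigma-1)\xi$ and $D_Z-(\sigma-1)\zeta$ are orthogonal by feasibility. Their sum tends to zero by (4). Hence both tend to zero, and $D_X\circ D_Z\to0$. The claim follows from

$$\nu\pi^+\le(1-\alpha)\pi+\alpha^2\|D_X\circ D_Z\|_2,\qquad\nu\ge\sigma^0.$$

Let $k_r$ be the iteration at which pass $r$ meets its tolerance. Then $\pi\to0$ along $k_r$. For any fixed $N$, the claim shows that $\pi\to0$ along $k_r+i$ for each $0\le i\le N$.

For large $r$, all these iterates have $q_1\ge1/2$ and $H\le2n$. Their step-lengths are therefore at least

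$$\bar\alpha=\min\Big(\frac{\tau_{\min}}{\sqrt{8n}},\ \frac{l(1-2\eta)}{2n}\Big),$$

which does not depend on $N$. A pass starts with $\rho\le2n/\sigma^0$. By (15), every iterate $k$ with $k_r+N<k\le k_{r+1}$ then satisfies

$$\pi\le\rho\le\frac{2n}{\sigma^0}(1-2\eta\bar\alpha)^{N/2}.$$

Since $N$ is arbitrary, $\pi\to0$ along the entire sequence, and the result of Zhang and Tapia applies.

(ii) By Theorem 5.3 and Lemma 6.1, every inner step has length $\Omega(1/n)$. Hence $O(n\ln n)$ steps reduce $\rho$ from at most $2n/\sigma^0$ to $1/2$. After that, Lemma 6.1 shows that each step has length at least $\min(\omega(1),\ l(1-2\eta))$, so $O(\ln(1/\beta))$ further steps suffice. The bound on the number of passes follows from the factor $\sigma^0(1+\beta)$ found above. ∎

The choice $\tau_k=1-\min(0.05,\ 0.05\,(x^k)^Tz^k)$ used in [4] satisfies the conditions on $\tau_k$ in part (i), because $x^Tz\ge nt$ throughout a pass.

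## 7 Conclusions

For the feasible Nesterov-Todd method with a common step-length, a positive lower bound on the centering parameter and a fixed fraction to the boundary already keep the iterates in a wide neighborhood of the central path. Polynomial bounds follow if the fraction is suitably logarithmic, or if the growth of the variables is limited on short steps. For the LSSN algorithm, the centrality assumption is unnecessary, and a suitable fraction rule makes the original line search polynomial.

The results have several limitations.

- The constant in Theorem 4.1 is doubly exponentially small in $n$. We claim no polynomial bound for a fixed fraction without a growth limit.
- The degree in Theorem 5.2 is large, and none of our bounds reaches the $O(\sqrt n\ln(1/\epsilon))$ bound of short-step methods.
- The proofs use both identities in (4) and a common step-length. They do not cover infeasible iterates, separate primal and dual steps, corrector terms, or other semidefinite search directions.
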